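\documentclass[11pt]{article}
\usepackage[text={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,parskip}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\hSig}{\widehat{\mathbf{\Sigma}}}
\newcommand{\hG}{\widehat{\mathbf{G}}}
\newcommand{\wn}[1]{\left\|#1\right\|_{\mathbf{w}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
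\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\Dec}{Decode}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Co-Hub Edge Recovery in Multiview Graph Learning:\\ One Co-Hub Is Exponentially Cheaper Than Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the co-hub model of multiview graph learning, $K$ graphs on $n$ nodes share a few densely connected nodes and differ elsewhere. Joint learning is expected to help with the shared edges, which raises the question of how many signals per view an additional view can replace. We answer it up to constant factors, for every $K$, when the number of co-hubs is fixed, the views are well connected, and their remaining edges form unknown graphs of bounded degree. Let $m=n\log n/K$. Exact recovery of the edges of a single co-hub takes $\Theta(\log(2+m))$ signals per view. With two or more co-hubs, their edges to the other nodes take $\Theta(1+m)$ signals per view, although the \emph{number} of co-hubs adjacent to each node still takes only $\Theta(\log(2+m))$. Edges between co-hubs take $\Theta(1+n^2/K)$. The upper bounds are attained in polynomial time for sub-Gaussian signals, and the lower bounds hold already for Gaussian signals on unweighted graphs.
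\end{abstract}

\section{Introduction}
Graphs often have to be inferred from signals on their nodes. A standard approach assumes that the signals are smooth and estimates the graph Laplacian \cite{dong}. When the data come from several related graphs, or views, the experimenter can collect either more views or more signals from each view. In neuroimaging, this is the choice between scanning more subjects and scanning each subject for longer.

Banerjee, Alwardat, Maiti and Aviyente \cite{source} recently proposed CH-MVGL, a method for learning multiview Laplacians that share the connections of a few hub nodes, called co-hubs. Its accuracy in simulations improves with the number of views $K$. The accompanying Frobenius error bound, however, increases with $K$ and does not vanish as the number $d$ of signals per view grows. It therefore does not explain the gain or say when the shared edges can be recovered.

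In this paper, we ask \emph{which pairs $(K,d)$ allow the edges of the co-hubs to be recovered exactly}. The answer depends sharply on whether there is one co-hub or more than one. A smooth signal takes nearly the same value at all co-hubs, so it reveals little about \emph{which} co-hub a node is attached to. The \emph{number} of co-hubs adjacent to a node is more visible, because it enters the diagonal of the Laplacian. That information is confounded with the view-specific edges, and removing the confounding leads to a different exchange rate between views and signals.

Our contributions are the following.
\begin{itemize}
\item \textbf{Matching bounds for every number of views.} We prove the thresholds in Table \ref{tab:main}. For a single co-hub, $n^{0.99}$ views reduce the required $d$ by at most a constant factor relative to one view. For two co-hubs, they reduce it by a factor of order $n^{0.99}$.
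\item \textbf{An estimator that does not learn the views.} We attain the logarithmic threshold with Hadamard products of small-batch covariance matrices. For $K=n$, this uses $O(\log\log n)$ signals per view, although every view has its own unknown graph.
\item \textbf{An interpretation of the co-hub decomposition.} The shared term of CH-MVGL ranges over exactly those changes of the co-hub edges that preserve the counts. These are the directions that force the linear threshold.
\end{itemize}

\begin{table}[h]
\centering
\caption{Signals per view that are necessary and sufficient, up to constant factors, with $h$ co-hubs.}
\label{tab:main}
\begin{tabular}{llll}
\toprule
Target & Any $K$ & $K=1$ & $K=n$\\
\midrule
Edges of the co-hub, $h=1$ & $\log(2+n\log n/K)$ & $\log n$ & $\log\log n$\\
Number of co-hubs adjacent to each node & $\log(2+n\log n/K)$ & $\log n$ & $\log\log n$\\
Edges from co-hubs to other nodes, $h\ge2$ & $1+n\log n/K$ & $n\log n$ & $\log n$\\
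Edges between co-hubs, $h\ge2$ & $1+n^2/K$ & $n^2$ & $n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
Co-hubs were introduced for Gaussian graphical models by Mohan et al.\ \cite{mohan} and carried over to Laplacians in \cite{source}. Related methods estimate a single graph with hubs \cite{tan} or locate hubs without estimating their edges \cite{hero,sanchez}. Tandon and Ravikumar \cite{tandon} recover hub edges in Ising models from the neighborhoods of the low-degree endpoints. When there are few views, we also work from those endpoints, through a routine use of CLIME \cite{clime}.

For a single attractive Gaussian model whose nonzero partial correlations are at least $\omega$, order $\omega^{-2}\log n$ samples are sufficient \cite{kelner} and, in the worst case, necessary \cite{wang}. Here $\omega$ has order $n^{-1/2}$ for an edge with one co-hub endpoint and order $n^{-1}$ for an edge with two. We show that the resulting rate $n\log n$ is correct for two co-hubs, even when the samples are spread over different graphs, and is exponentially too large for one. Error bounds for a single Laplacian are given in \cite{ying,pavez}. For multiple graphs, the closest result is that of Zhang, Zheng and Honorio \cite{zhang}, who obtain the threshold $\log n/K$ when all views are random perturbations supported on one sparse graph. In our setting, the co-hubs have linear degree and the union of the view-specific graphs can be complete.

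The form of our logarithmic threshold has a precedent. Collier, Comminges and Tsybakov \cite{collier} show that the sum of the entries of an $s$-sparse vector in $\mathbb{R}^D$, observed in independent Gaussian noise of level $\sigma$, has minimax squared error of order $\sigma^2s^2\log(1+D/s^2)$. We face $n$ coupled sums of this kind, with unknown weights and dependent, non-Gaussian noise. Our proofs also use three established ideas: unbiased estimation of an approximating polynomial \cite{lepski,cailow}, the Dantzig selector \cite{candes}, and second-moment bounds for mixtures \cite{ingster}.

\section{Background}
\subsection{Notations}
Vectors and matrices are set in bold, $\mb e_u$ is a standard basis vector, and $\one$ is the all-one vector. We write $\odot$ for the Hadamard product, $\dagger$ for the pseudoinverse and $\|\cdot\|_2$ for the Euclidean or spectral norm. The order $\le$ is entrywise, and $\preceq$ is the semidefinite order. For a random variable, $\|\xi\|_{L_q}=(\E|\xi|^q)^{1/q}$. The map $\round$ takes each coordinate to a nearest integer. The constants $c,C>0$ may change from line to line. They, the constants in $\asymp$, and the meaning of ``large $n$'' depend only on the parameters $h,\Delta,\rho,\lambda,\kappa,T$ introduced below.

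\subsection{Graphs and the Co-Hub Decomposition}
An undirected graph with adjacency matrix $\mb A$ has Laplacian $\mb L=\operatorname{diag}(\mb A\one)-\mb A$, whose second smallest eigenvalue is denoted by $\lambda_2(\mb L)$. The usual model of a smooth signal is $\mb x\sim\mathcal N(\mb 0,\mb L^\dagger)$ \cite{dong}, which is also the likelihood used for model selection in \cite{source}. CH-MVGL writes the Laplacian of view $k$ as
\begin{equation}\label{eq:chmvgl}
\mb L^k=\mb S^k+\mb V+\mb V^\top,\qquad \mb L^k\one=\mb S^k\one=\mb 0,
\end{equation}
and reports the nonzero columns of $\mb V$ as co-hubs.

\section{Co-Hub Edge Recovery}
\subsection{Problem Formulation}
The $n$ nodes consist of an unknown set $\cH$ of $h$ co-hubs and a set $\cU$ of $p=n-h$ ordinary nodes. The rows of the adjacency matrices $\mb A^1,\dots,\mb A^K$ indexed by $\cH$ are binary and are the same in every view. The three targets of recovery are
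\[
\mb B=\mb A^k_{\cU\cH},\qquad \mb w=\mb B\one,\qquad \mb F=\mb A^k_{\cH\cH}.
\]
Thus $w_u$ counts the co-hubs adjacent to $u$, and $\mb B=\mb w$ when $h=1$. The view-specific graphs $\mb A^k_{\cU\cU}$ are unknown, have weights in $[0,1]$, and need not resemble one another. We observe $d$ signals per view and put
\[
N=Kd,\qquad m=\frac{n\log n}{K},\qquad \mb\Theta^k=\mb L^k_{\cU\cU},\qquad \mb G^k=(\mb\Theta^k)^{-1},\qquad \overline{\mb G}=\frac1K\sum_{k=1}^K\mb G^k .
\]
Fix $h\ge1$, $\Delta\ge h+1$, $\kappa\ge1$, $T\ge2$ and $\rho,\lambda\in(0,1/3]$. We make the following assumptions.
\begin{itemize}
\item[(A1)] (\textit{Sub-Gaussian Smooth Signals}) All signals are independent. Those of view $k$ are identically distributed with mean zero and covariance $(\mb L^k)^\dagger$, and $\E e^{\mb t^\top\mb x}\le\exp(\kappa^2\mb t^\top(\mb L^k)^\dagger\mb t/2)$ for all $\mb t$.
\item[(A2)] (\textit{Degrees and Connectivity}) Each co-hub has at least $\rho n$ neighbors. In each view, every ordinary node has at most $\Delta$ ordinary neighbors, and $\lambda_2(\mb L^k)\ge\lambda$.
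\item[(A3)] (\textit{Access to the Co-Hubs}) $\overline{\mb G}\one\le T\one$.
\end{itemize}
The entry $(\mb G^k\one)_u$ is the expected time for the continuous-time random walk on view $k$ to reach $\cH$ from $u$. Assumption (A3) bounds this time on average over the views. It holds automatically if every ordinary node is adjacent to a co-hub. It is used only to recover $\mb w$ from many views.

\subsection{Optimization Problem}
\textbf{Locating the co-hubs.} Smooth signals are small at co-hubs. We let $\widehat{\cH}$ consist of the $h$ nodes $v$ with the least energy $\sum x_v^2$, summed over all $N$ signals. The remaining steps use $\widehat{\cH}$ in place of $\cH$. For a co-hub $a$ and a signal $\mb x$, define the grounded signals
\[
\mb y=\mb x_{\cU}-x_a\one,\qquad \mb z=\mb x_{\cH\setminus\{a\}}-x_a\one .
\]

\textbf{Decoding.} We will express $\mb w$ and the columns of $\mb B$ as integer solutions of approximate equations $\mb X\mb v\approx\one$. Given a tolerance $\varepsilon$, let $\Dec(\mb X)$ be the result of $\lceil\log_4n\rceil$ iterations of
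\begin{equation}\label{eq:decode}
\mb v^{i+1}=\round\Big(\argmin_{\mb v}\big\{\|\mb v-\mb v^i\|_1:\ \|\mb X\mb v-\one\|_\infty\le\varepsilon\big\}\Big),\qquad \mb v^0=\mb 0 .
\end{equation}
Ties are broken arbitrarily, and the output of any undefined step is arbitrary.

\textbf{Counts from many views.} Since Laplacians have zero row sums, $\mb\Theta^k\one=\mb w$ in every view, so $\overline{\mb G}\mb w=\one$. Estimating $\overline{\mb G}$ by a sample covariance would put the noise of $p$ entries into each equation. We suppress the small entries of each view before averaging, using the polynomial
\begin{equation}\label{eq:poly}
\phi(\sigma)=\sigma\sum_{\tau r\le i\le r}\binom ri\Big(\frac\sigma\Lambda\Big)^i\Big(1-\frac\sigma\Lambda\Big)^{r-i}=\sum_jc_j\sigma^j .
\end{equation}
It is close to the identity on $[0,\Lambda]$ and vanishes to high order at zero. Ground the signals at the first co-hub. From view $k$, take $r+1$ disjoint batches of $b$ signals, and let $\hSig^{k,i}$ be the average of $\mb y\mb y^\top$ over batch $i$. Define
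\begin{equation}\label{eq:Ghat}
\mb\Pi^k_j=\hSig^{k,1}\odot\cdots\odot\hSig^{k,j},\qquad \hG=\frac1K\sum_{k=1}^K\sum_jc_j\mb\Pi^k_j,\qquad \widehat{\mb w}=\Dec(\hG).
\end{equation}

\textbf{Counts from few views.} With $\hSig$ the average of $\mb y\mb y^\top$ over the first view, set
\begin{equation}\label{eq:clime}
\widehat{\bs\theta}_u\in\argmin_{\bs\theta}\big\{\|\bs\theta\|_1:\ \|\hSig\bs\theta-\mb e_u\|_\infty\le\delta M\big\},\qquad \widehat w_u=\round(\one^\top\widehat{\bs\theta}_u).
\end{equation}

\textbf{Individual edges.} For each co-hub $a$, let $\mb f_a=\mb F_{\cH\setminus\{a\},a}$. With sums over all $N$ signals, grounded at $a$, set
\begin{equation}\label{eq:pooled}
\widehat{\mb B}_{\cdot a}=\Dec\Big(\frac1N\sum\mb y\mb y^\top\Big),\qquad
\widehat{\mb f}_a=\round\Big[\Big(\frac1N\sum\mb z\mb z^\top\Big)^{-1}\Big(\one-\frac1N\sum\mb z\mb y^\top\widehat{\mb B}_{\cdot a}\Big)\Big].
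\end{equation}

\begin{algorithm}[h]
\caption{Co-Hub Edge Recovery}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\widehat{\cH}$ from the signal energies.
\STATE Compute $\widehat{\mb w}$ by \eqref{eq:Ghat} if $m\le n^\eta$, and by \eqref{eq:clime} otherwise.
\STATE Compute $\widehat{\mb B}$ and $\widehat{\mb F}$ by \eqref{eq:pooled}. If $h=1$, use $\widehat{\mb w}$ as the estimate of $\mb B$ instead.
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity Analysis}
All matrices are formed in $O(Kdn^2)$ arithmetic operations. Each call to $\Dec$ solves $O(\log n)$ linear programs, and \eqref{eq:clime} solves $p$ of them. Every program has $O(n)$ variables and constraints.

\subsection{Hyperparameter Selection}\label{sec:hyper}
We take
\begin{gather*}
M=h+2\Delta,\qquad \Lambda=\frac{10}{\lambda\rho},\qquad \varepsilon=\frac1{32M},\qquad \delta=\frac1{16M^3},\qquad \ell=\Big\lceil\frac{8M\max\{T,\Lambda^2\}}{\varepsilon}\Big\rceil,\\
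\tau=\frac{\varepsilon}{16\Lambda h(\Delta+1)^\ell},\quad r=\Big\lceil\frac2\tau+\log(2+m)\Big\rceil,\quad b=\Big\lceil C_0\Big(\frac{1200e}{\varepsilon}\Big)^{2/\tau}\Big\rceil,\quad \eta=\frac1{16\log(3C_0b)},
\end{gather*}
where $C_0\ge1$ is a constant for which Lemmas \ref{lem:bias} and \ref{lem:fluct} hold. Only $r$ depends on $n$ or $K$. These values serve the proofs and are far too conservative for numerical use.

\section{Theoretical Analysis}
\subsection{Sample Size Thresholds}
\begin{theorem}\label{th:upper}
Assume (A1)--(A3), and let $n$ be large and $K\ge1$ arbitrary. With probability at least $0.9$, Algorithm \ref{alg} recovers $\cH$ together with
\begin{itemize}
\item[1.] the counts $\mb w$, if $d\ge C\log(2+m)$;
\item[2.] the edges $\mb B$, if $h\ge2$ and $Kd\ge Cn\log n$;
\item[3.] the edges $\mb F$, if $h\ge2$ and $Kd\ge Cn^2$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:lower}
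Let $n$ be large and $K\ge1$ arbitrary. In each case below, every estimator fails with probability at least $1/3$ on some instance of (A1)--(A3) with unweighted graphs and Gaussian signals, even if it is given $\cH$:
\begin{itemize}
\item[1.] the target is $\mb w$, and $K(2^{d/2}-1)\le cn\log n$;
\item[2.] the target is $\mb B$, $h\ge2$, and $Kd\le cn\log n$;
\item[3.] the target is $\mb F$, $h\ge2$, and $Kd\le cn^2$.
\end{itemize}
Parts 2 and 3 remain true if $\mb w$ and all view-specific graphs are also given.
\end{theorem}

Let $d^*(\cdot)$ be the least $d\ge1$ for which some estimator recovers $\cH$ and the stated target with probability at least $0.9$ on every instance. Since $\max\{1,\log(1+cm)\}\asymp\log(2+m)$, the two theorems match.

\begin{corollary}
For large $n$, uniformly in $K\ge1$,
\[
d^*(\mb w)\asymp\log\Big(2+\frac{n\log n}K\Big),\qquad
d^*(\mb B)\asymp\begin{cases}\log(2+n\log n/K),&h=1,\\ 1+n\log n/K,&h\ge2,\end{cases}
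\]
and $d^*(\mb F)\asymp1+n^2/K$ for $h\ge2$.
\end{corollary}

In terms of views, when $C\le d\le c\log n$, one co-hub requires $n\log n\cdot e^{-\Theta(d)}$ views, whereas two require order $n\log n/d$. The first lower bound has a simple electrical explanation. In a star, detach a leaf from the center and connect it to two other leaves, chosen afresh in every view. Its effective resistance to the center is still one, so its grounded signal has the same distribution. The change is visible only through two unknown partners among about $n$ candidates. Theorem \ref{th:upper} is proved in Appendices \ref{app:counts} and \ref{app:edges}, and Theorem \ref{th:lower} in Appendix \ref{app:lower}.

\subsection{Interpretation of the Co-Hub Decomposition}
If the columns of $\mb V$ outside $\cH$ vanish, the shared term in \eqref{eq:chmvgl} belongs to
\[
\mathbb V=\big\{\mb V+\mb V^\top:\ \mb V_{\cdot u}=\mb 0\text{ for all }u\in\cU,\ (\mb V+\mb V^\top)\one=\mb 0\big\}.
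\]

\begin{proposition}\label{pr:V}
Let $\mb L,\mb L'$ be two Laplacians satisfying (A2), with the same co-hubs and the same view-specific graph.
\begin{itemize}
\item[1.] They have the same counts $\mb w$ if and only if $\mb L'-\mb L\in\mathbb V$. Moreover, $\dim\mathbb V=(h-1)p+\binom h2$.
\item[2.] If $\mb L'-\mb L=\mb V+\mb V^\top$ with $\mb V$ as above and $\|\mb V\|_F^2\le cn$, then
\[
\KL\big(\mathcal N(\mb 0,\mb L'^\dagger)\,\|\,\mathcal N(\mb 0,\mb L^\dagger)\big)\le C\|\mb V\|_F^2/n .
\]
\end{itemize}
\end{proposition}

The shared term therefore cannot represent the counts, and it is zero when $h=1$. It represents the allocation of edges among the co-hubs and the edges between them. One signal carries $O(1/n)$ information about a bounded change of this kind, which is why pooling is so valuable for this term. The proof is in Appendix \ref{app:lower}.

\subsection{Locating the Co-Hubs}
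Finding the co-hubs is much cheaper than finding their edges.

\begin{proposition}\label{pr:three}
Assume (A2) and Gaussian signals. If $Kd\ge3$, then $\Prob(\widehat{\cH}\ne\cH)\le Cn^{-1/6}$. If $Kd=2$ and all views equal a star with a uniformly random center, the optimal probability of finding the center tends to $1/2$.
\end{proposition}

Thus a stable set of detected co-hubs is, by itself, little evidence that their estimated connections are correct. The proof is in Appendix \ref{app:three}.

\section{Conclusions}
We determined how views can be exchanged for signals when recovering the shared edges of the co-hub model. For the number of co-hubs adjacent to each node, the required number of views decreases exponentially in the number of signals per view. For the identities of those co-hubs, only the total number of signals matters. This separates one co-hub from two.

The thresholds are sharp only up to constants, and they concern fixed $h$ and signals with covariance $\mb L^\dagger$. The other graph filters, additive noise and growing numbers of co-hubs simulated in \cite{source} are not covered. We also do not know whether the logarithmic threshold holds without (A3).

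\section{Appendix}
\subsection{Preliminaries}\label{app:prelim}
We use the following standard results.
\begin{itemize}
\item[(T1)] \cite{vershynin} Under (A1), a linear function $\xi$ of a signal satisfies $\|\xi\|_{L_{16}}\le C\|\xi\|_{L_2}$. If $\xi_i,\zeta_i$ are linear functions of the $i$th of $N'$ independent signals, and $\|\xi_i\|_{L_2}\|\zeta_i\|_{L_2}\le\nu$, then Bernstein's inequality gives
\[
\Prob\Big(\Big|\frac1{N'}\sum_i(\xi_i\zeta_i-\E\xi_i\zeta_i)\Big|>t\Big)\le2\exp\big(-cN'\min\{t^2/\nu^2,t/\nu\}\big).
\]
\item[(T2)] \cite{hsu} If $\E e^{\mb t^\top\mb y}\le e^{\sigma^2\|\mb t\|_2^2/2}$ for all $\mb t$, and $\mb D\succeq\mb 0$, then with probability at least $1-e^{-s}$,
\[
\mb y^\top\mb D\mb y\le\sigma^2\big(\tr\mb D+2\sqrt{s\tr\mb D^2}+2s\|\mb D\|_2\big)\le\sigma^2\big(2\tr\mb D+3s\|\mb D\|_2\big).
\]
\item[(T3)] \cite[Theorem I]{tropp} Independent centered symmetric matrices $\mb Z_k$ of order at most $2n$ satisfy
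\[
\E\Big\|\sum_k\mb Z_k\Big\|_2\le C\sqrt{\log n}\,\Big\|\sum_k\E\mb Z_k^2\Big\|_2^{1/2}+C\log n\,\Big(\E\max_k\|\mb Z_k\|_2^2\Big)^{1/2}.
\]
\end{itemize}
We omit the index $k$ when discussing one view.

\begin{lemma}\label{lem:basic}
Assume (A1) and (A2). Fix $a\in\cH$, and put $\Sig=\Cov(\mb y)$ and $s_a=-(\mb L\mb x)_a=\mb B_{\cdot a}^\top\mb y+\mb f_a^\top\mb z$.
\begin{itemize}
\item[1.] $\Var(s_a)\le n$, and $\E[(x_v-x_a)s_a]=1$ for every $v\ne a$.
\item[2.] $\Var(x_a)\le4/(\lambda\rho n)$, and $1/(2M)\le\Var(x_u)\le1/\lambda$ for $u\in\cU$.
\item[3.] $\mb G\ge\mb 0$, $\mb G\mb w=\one$, $M^{-1}\mb I\preceq\mb G\preceq\Sig\preceq\Lambda\mb I$, and $\max_{u,v}|\Sigma_{uv}-G_{uv}|\le C/n$.
\end{itemize}
\end{lemma}

\begin{proof}
Part 1 follows from
\begin{equation}\label{eq:moments}
\Cov(\mb L\mb x)=\mb L,\qquad \E[\mb x(\mb L\mb x)^\top]=\mb I-\one\one^\top/n .
\end{equation}
For part 2, write $L_{aa}x_a=\sum_vA_{av}x_v-s_a$. The two terms have variances at most $L_{aa}/\lambda$ and $L_{aa}$, so $\Var(x_a)\le4/(\lambda L_{aa})$. For $u\in\cU$, Cauchy--Schwarz and \eqref{eq:moments} give $(1-1/n)^2\le\Var(x_u)L_{uu}\le M\Var(x_u)$. The upper bound follows from $\|\mb L^\dagger\|_2\le1/\lambda$.

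For part 3, the absolute row sums of $\mb\Theta$ are at most $M$, and the graph is connected. Hence $\mb 0\prec\mb\Theta\preceq M\mb I$. The matrix $\mb Q=\mb I-\mb\Theta/M$ is entrywise nonnegative, and so is
\begin{equation}\label{eq:neumann}
\mb G=M^{-1}\sum_{i\ge0}\mb Q^i .
\end{equation}
The identity $\mb\Theta\one=\mb w$ gives $\mb G\mb w=\one$. Part 2 gives $\|\Sig\|_2\le2/\lambda+2n\Var(x_a)\le\Lambda$. Let $\mb B'$ be $\mb B$ without column $a$. Then $(\mb L\mb x)_{\cU}=\mb\Theta\mb y-\mb B'\mb z$, so
\[
\mb y=\mb G(\mb L\mb x)_{\cU}+\mb G\mb B'\mb z .
\]
By \eqref{eq:moments}, the two terms are uncorrelated and the first has covariance $\mb G$. The matrix $\mb G\mb B'$ is nonnegative with row sums at most one. By part 2, each coordinate of the second term therefore has variance at most $C/n$.
\end{proof}

By (T1) and a union bound, if $N\ge C\log n$, then all $n$ average energies are within $1/(8M)$ of their expectations with probability at least $0.99$. On this event $\widehat{\cH}=\cH$, by Lemma \ref{lem:basic}. Each hypothesis of Theorem \ref{th:upper} implies $N\ge C\log n$. For the first one, use $(2+m)^K\ge1+Km\ge n$. It therefore suffices to analyze the remaining steps with the true $\cH$ and add $0.01$ to the failure probability.

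\begin{lemma}\label{lem:decode}
If $\mb X\succeq\mb I/(2M)$ and $\mb v^*\in\mathbb Z^p$ satisfies $\|\mb X\mb v^*-\one\|_\infty\le\varepsilon$, then $\Dec(\mb X)=\mb v^*$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $\mb v^*-\mb v^i$, and let $\mb v^*+\mb e$ be the minimizer in \eqref{eq:decode}. Since $\mb v^*$ is feasible, $\|\mb e_{S^c}\|_1\le\|\mb e_S\|_1$ and $\|\mb X\mb e\|_\infty\le2\varepsilon$. Hence
\[
\|\mb e\|_2^2/(2M)\le\mb e^\top\mb X\mb e\le2\varepsilon\|\mb e\|_1\le4\varepsilon\sqrt{|S|}\,\|\mb e\|_2 ,
\]
which gives $\|\mb e\|_2^2\le|S|/16$. Rounding can fail only where $|e_u|\ge1/2$, so $\mb v^{i+1}$ has at most $|S|/4$ wrong coordinates. Initially there are at most $p<n$.
\end{proof}

\subsection{Recovery of the Counts}\label{app:counts}
For a symmetric matrix $\mb X$, put $\wn{\mb X}=\max\{\|\mb X\|_2,\|\mb X\mb w\|_\infty\}$. We will show that $\|\hG-\overline{\mb G}\|_{\mb w}\le\varepsilon$. Expanding \eqref{eq:poly} and using $\Lambda\ge1$ gives
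\begin{equation}\label{eq:coef}
c_j=0\ \text{ unless }\ \tau r+1\le j\le r+1,\qquad \sum_j|c_j|\le\sum_{i=0}^r\binom ri2^{r-i}=3^r .
\end{equation}
The constants in the next two lemmas do not depend on $b$, $j$ or $r$, so the choice of $b$ in Section \ref{sec:hyper} is not circular.

\begin{lemma}[Bias]\label{lem:bias}
For a sufficiently large constant $C_0$, we have $\|\E\hG-\overline{\mb G}\|_{\mb w}\le\varepsilon/4+(3C_0)^{r+1}n^{-1/2}$.
\end{lemma}

\begin{proof}
The batches are independent, so $\E\hG=K^{-1}\sum_k\phi[\Sig^k]$, where brackets denote entrywise application.

We first replace $\Sig$ by $\mb G$. For $j\ge2$, Lemma \ref{lem:basic} gives
\[
|\Sigma_{uv}^j-G_{uv}^j|\le j\Lambda^{j-2}(|\Sigma_{uv}|+G_{uv})\,C/n .
\]
Each row of $\Sig$ or $\mb G$ has $\ell_1$ norm at most $\Lambda\sqrt n$, so the sum over $v$ is at most $C^jn^{-1/2}$. By \eqref{eq:coef}, symmetry and $\|\mb w\|_\infty\le h$, we obtain $\wn{\phi[\Sig]-\phi[\mb G]}\le(3C_0)^{r+1}n^{-1/2}$.

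For $\sigma\in[0,\Lambda]$, we have $\sigma-\phi(\sigma)=\sigma\,\Prob(\operatorname{Bin}(r,\sigma/\Lambda)<\tau r)$. If $\sigma\ge2\tau\Lambda$, Chebyshev's inequality bounds this by $4\Lambda/r\le2\tau\Lambda$. Thus $\mb D=\mb G-\phi[\mb G]$ satisfies
\[
0\le D_{uv}\le\min\{G_{uv},2\tau\Lambda\}.
\]
Let $\mb J$ be the indicator matrix of the support of $\sum_{i<\ell}\mb Q^i$. It is symmetric and has at most $(\Delta+1)^\ell$ ones per row. By \eqref{eq:neumann}, $\mb G$ agrees with $\mb Q^\ell\mb G$ outside this support. Therefore
\[
\mb 0\le\mb D\le2\tau\Lambda\mb J+\mb Q^\ell\mb G .
\]
The norm $\wn{\cdot}$ is monotone on entrywise nonnegative matrices, and $\wn{2\tau\Lambda\mb J}\le2\tau\Lambda h(\Delta+1)^\ell=\varepsilon/8$.

For the other term, $\mb\Theta\succeq\mb I/\Lambda$ gives $\|\mb Q^\ell\mb G\|_2\le\Lambda e^{-\ell/(M\Lambda)}\le M\Lambda^2/\ell\le\varepsilon/8$. Also, $\mb Q\one\le\one$, so $\mb Q^i\one$ decreases entrywise in $i$. Consequently,
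\[
\mb Q^\ell\mb G\mb w=\mb Q^\ell\one\le\frac1\ell\sum_{i<\ell}\mb Q^i\one\le\frac M\ell\,\mb G\one .
\]
By (A3), the average of the right side over the views is at most $(MT/\ell)\one\le(\varepsilon/8)\one$. Hence $\|K^{-1}\sum_k\mb D^k\|_{\mb w}\le\varepsilon/4$.
\end{proof}

The next lemma is the source of the exponential gain. Each Hadamard factor costs $b$ signals per view and reduces the leading noise term by a constant factor.

\begin{lemma}[Fluctuations]\label{lem:fluct}
For a sufficiently large constant $C_0$, and all $j\ge1$, $b\ge C_0$ and $K\ge n^{7/8}$,
\[
\E\wn{\frac1K\sum_k(\mb\Pi^k_j-\E\mb\Pi^k_j)}\le2(1+m)\Big(\frac{C_0}b\Big)^{j/2}+(C_0b)^jn^{-1/8}.
\]
\end{lemma}

\begin{proof}
Write $\mb\Pi=\mb\Pi_j^k$ for one view.

\emph{Step 1: variances.} Let $\mb g$ be column $u$ of one batch covariance, with mean $\bs\sigma=\Sig\mb e_u$. By (T1) and Cauchy--Schwarz,
\[
\Cov(\mb g)\preceq b^{-1}\E[y_u^2\mb y\mb y^\top]\preceq\beta\mb I,\qquad\beta=C/b .
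\]
Column $u$ of $\mb\Pi$ has mean $\bs\sigma^{\odot j}$ and second-moment matrix $(\E\mb g\mb g^\top)^{\odot j}$. By the Schur product theorem, the latter is at most $(\bs\sigma\bs\sigma^\top+\beta\mb I)^{\odot j}$ in the semidefinite order. This bound differs from $(\bs\sigma\bs\sigma^\top)^{\odot j}$ only on the diagonal. For each fixed $\mb t$, it follows that
\begin{equation}\label{eq:var}
\Var\big((\mb\Pi\mb t)_u\big)\le\sum_vt_v^2(\Sigma_{uv}^2+\beta)^j .
\end{equation}
Since $\sum_v\Sigma_{uv}^2\le\Lambda^2$, the symmetric array $(\Sigma_{uv}^2+\beta)^j$ has row sums at most
\[
\nu_j=(2\Lambda^2)^j+n(2\beta)^j .
\]
Taking $\mb t=\mb w$ in \eqref{eq:var}, and separately summing \eqref{eq:var} over $u$, gives
\begin{equation}\label{eq:var2}
\Var\big((\mb\Pi\mb w)_u\big)\le h^2\nu_j,\qquad \E(\mb\Pi-\E\mb\Pi)^2\preceq\nu_j\mb I .
\end{equation}

\emph{Step 2: the size of one summand.} We claim that
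\begin{equation}\label{eq:size}
\wn{\mb\Pi}\le(C/b)^jn+R,\qquad R\ge0,\quad\|R\|_{L_8}\le(Cb)^jn^{9/16}.
\end{equation}
Let $\mb y^{i,s}$ be signal $s$ of batch $i$. For $\alpha\in\{1,\dots,b\}^j$, put $\mb Y_\alpha=\mb y^{1,\alpha_1}\odot\cdots\odot\mb y^{j,\alpha_j}$, so that $\mb\Pi=b^{-j}\sum_\alpha\mb Y_\alpha\mb Y_\alpha^\top$. In a Hadamard product of $i$ independent copies of $\mb y$, each coordinate has $L_{16}$ norm at most $C^i$. The largest absolute coordinate thus has $L_{16}$ norm at most $C^in^{1/16}$.

If $\mb t$ is independent of $\mb y$ and $q\in\{8,16\}$, conditioning and Minkowski's inequality give
\[
\|\mb t^\top\mb y\|_{L_q}\le C\big\|\|\mb t\|_2\big\|_{L_q}\le C\sqrt n\max_v\|t_v\|_{L_q}.
\]
For $\alpha\ne\alpha'$, some signal occurs exactly once among the factors of $\mb Y_\alpha\odot\mb Y_{\alpha'}$. Apply the last inequality to that signal, and bound the coordinates of $\mb t$ by Cauchy--Schwarz. Apply it also to any one factor of $\mb Y_\alpha$ in $\mb w^\top\mb Y_\alpha$. This yields
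\begin{equation}\label{eq:cross}
\|\mb Y_\alpha^\top\mb Y_{\alpha'}\|_{L_8}\le C^j\sqrt n,\qquad\|\mb w^\top\mb Y_\alpha\|_{L_{16}}\le C^j\sqrt n .
\end{equation}
In particular, $\|\mb\Pi\mb w\|_\infty\le b^{-j}\sum_\alpha\|\mb Y_\alpha\|_\infty|\mb w^\top\mb Y_\alpha|$ has $L_8$ norm at most $C^jn^{9/16}$.

Next put $\gamma=2\kappa^2\Lambda$. Applying (T2) conditionally on $\mb t$, with $\mb D=\operatorname{diag}(\mb t)^2$, and integrating the tail gives
\[
\big\|(\|\mb t\odot\mb y\|_2^2-\gamma\|\mb t\|_2^2)_+\big\|_{L_8}\le C\big\|\|\mb t\|_\infty\big\|_{L_{16}}^2 .
\]
Starting from $\mb t=\one$ and inserting the $j$ factors one at a time, we get $\|\mb Y_\alpha\|_2^2\le\gamma^jn+R_\alpha$, where $R_\alpha\ge0$ and $\|R_\alpha\|_{L_8}\le C^jn^{1/8}$. The matrix $b^j\mb\Pi$ has the same spectral norm as the Gram matrix of the $\mb Y_\alpha$. Hence
\[
\|\mb\Pi\|_2\le b^{-j}\Big(\gamma^jn+\sum_\alpha R_\alpha+\sum_{\alpha\ne\alpha'}|\mb Y_\alpha^\top\mb Y_{\alpha'}|\Big).
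\]
Together with \eqref{eq:cross}, this proves \eqref{eq:size}.

\emph{Step 3: averaging.} Let $\mb Z_k$ be block diagonal, with blocks $\mb\Pi_j^k-\E\mb\Pi_j^k$ and $\operatorname{diag}((\mb\Pi_j^k-\E\mb\Pi_j^k)\mb w)$. The quantity to be bounded is $K^{-1}\E\|\sum_k\mb Z_k\|_2$. By \eqref{eq:var2} and \eqref{eq:size},
\[
\Big\|\sum_k\E\mb Z_k^2\Big\|_2\le Kh^2\nu_j,\qquad\Big(\E\max_k\|\mb Z_k\|_2^2\Big)^{1/2}\le2(C/b)^jn+2K^{1/8}(Cb)^jn^{9/16}.
\]
Thus (T3) gives the bound
\[
\sqrt m\,(C/b)^{j/2}+m(C/b)^j+C^j\sqrt{\frac{\log n}K}+(Cb)^j\,\frac{n^{9/16}\log n}{K^{7/8}} .
\]
For $K\ge n^{7/8}$, we have $K^{-1/2}\le n^{-7/16}$ and $n^{9/16}K^{-7/8}\le n^{-13/64}$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}, part 1]
Suppose first that $m\le n^\eta$. The estimator uses $b(r+1)\le C\log(2+m)$ signals per view. Since $\eta\le1/8$, we have $K\ge n^{7/8}$. Moreover, $r\le\eta\log n+C$, so $(3C_0b)^{r+1}\le Cn^{1/16}$. For large $n$, the bias in Lemma \ref{lem:bias} is therefore at most $\varepsilon/2$. By Lemma \ref{lem:fluct}, \eqref{eq:coef} and $1+m\le e^r$,
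\[
\E\|\hG-\E\hG\|_{\mb w}\le2\big(3e(C_0/b)^{\tau/2}\big)^r+(3C_0b)^{r+1}n^{-1/8}\le\frac\varepsilon{200}+Cn^{-1/16}\le\frac\varepsilon{100}.
\]
Markov's inequality gives $\|\hG-\overline{\mb G}\|_{\mb w}\le\varepsilon$ with probability at least $0.98$. Since $\overline{\mb G}\succeq\mb I/M$ and $\overline{\mb G}\mb w=\one$, Lemma \ref{lem:decode} then gives $\widehat{\mb w}=\mb w$.

Now suppose that $m>n^\eta$, so that $d\ge C\eta\log n$. By (T1) and Lemma \ref{lem:basic}, for large enough $C$ we have $\max_{u,v}|\widehat\Sigma_{uv}-G_{uv}|\le\delta$ in the first view with probability at least $0.99$. The vector $\bs\theta_u=\mb\Theta\mb e_u$ has at most $\Delta+1\le M$ nonzero entries and $\ell_1$ norm at most $M$. It is feasible in \eqref{eq:clime}, so $\|\widehat{\bs\theta}_u\|_1\le\|\bs\theta_u\|_1\le M$. The error $\mb e=\widehat{\bs\theta}_u-\bs\theta_u$ satisfies $\|\mb G\mb e\|_\infty\le2\delta M$, and hence $\|\mb e\|_\infty\le2\delta M^2$. At least half of $\|\mb e\|_1$ lies on the support of $\bs\theta_u$, so $\|\mb e\|_1\le4\delta M^3=1/4$. Since $\one^\top\bs\theta_u=w_u$, rounding is exact.
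\end{proof}

\subsection{Recovery of the Individual Edges}\label{app:edges}
\begin{proof}[Proof of Theorem \ref{th:upper}, parts 2 and 3]
Fix $a\in\cH$ and put $\mb X=N^{-1}\sum\mb y\mb y^\top$. Lemma \ref{lem:basic} gives $\E\mb X\succeq\mb I/M$. Applying (T1) on a $1/4$-net of the unit sphere with at most $9^p$ points shows that $\mb X\succeq\mb I/(2M)$, except with probability $2\cdot9^pe^{-cN}$. In every view,
\[
\E[y_u\,\mb y^\top\mb B_{\cdot a}]=\E[y_us_a]-\E[y_u\,\mb f_a^\top\mb z]=1+O(n^{-1/2}).
\]
By (T1) with $\nu=\Lambda\sqrt n$, we have $\|\mb X\mb B_{\cdot a}-\one\|_\infty\le\varepsilon$, except with probability $2ne^{-cN/n}$. Lemma \ref{lem:decode} and a union bound over $a$ prove part 2, with a failure probability in this step that tends to zero.

For part 3, put $\mb\Gamma=N^{-1}\sum\mb z\mb z^\top$. On the event $\widehat{\mb B}=\mb B$, the error of $\widehat{\mb f}_a$ before rounding is
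\[
\mb\Gamma^{-1}\Big(\one-\frac1N\sum\mb zs_a\Big).
\]
All weights are at most one, so $\mb L\preceq n\mb I$. Each $\mb t^\top\mb z$ equals $\widetilde{\mb t}^\top\mb x$ for some $\widetilde{\mb t}\perp\one$ with $\|\widetilde{\mb t}\|_2\ge\|\mb t\|_2$. Thus $\E\mb\Gamma\succeq\mb I/n$. Lemma \ref{lem:basic} and the moment bound in (T1) give
\[
\E\|\mb\Gamma-\E\mb\Gamma\|_F^2\le\frac C{n^2N},\qquad\E\Big\|\one-\frac1N\sum\mb zs_a\Big\|_2^2\le\frac CN .
\]
By Markov's inequality, $\|\mb\Gamma^{-1}\|_2\le2n$ and the error has norm less than $1/2$, except with probability $Cn^2/N$. A union bound over $a$ finishes the proof.
\end{proof}

\subsection{Lower Bound Derivation}\label{app:lower}
\begin{proof}[Proof of Proposition \ref{pr:V}]
The space $\mathbb V$ consists of the symmetric matrices with zero row sums and zero $\cU\times\cU$ block. That block of $\mb L'-\mb L$ is $\operatorname{diag}(\mb w'-\mb w)$, which proves the equivalence. An element of $\mathbb V$ is specified by $p$ zero-sum rows of length $h$ and by the off-diagonal entries of its $\cH\times\cH$ block. This gives the dimension.

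Let $\mu_i$ be the eigenvalues of $\mb L^{\dagger/2}(\mb L'-\mb L)\mb L^{\dagger/2}$ on $\one^\perp$. If $\sum_i\mu_i^2\le1/4$, the divergence in part 2 equals
\begin{equation}\label{eq:kl}
\frac12\sum_i\Big(\frac1{1+\mu_i}-1+\log(1+\mu_i)\Big)\le\frac12\sum_i\frac{\mu_i^2}{1+\mu_i}\le\sum_i\mu_i^2 .
\end{equation}
Since $\mb V$ has nonzero columns only in $\cH$, Lemma \ref{lem:basic} gives
\[
\sum_i\mu_i^2\le4\|\mb L^{\dagger/2}\mb V\mb L^{\dagger/2}\|_F^2\le\frac4\lambda\|\mb V\|_F^2\sum_{a\in\cH}L^\dagger_{aa}\le\frac{C\|\mb V\|_F^2}n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We use Fano's inequality in the following form. If $J\ge16$ distributions each have divergence at most $\frac14\log J$ from a common $\Prob_0$, then every test among them has average error at least $1/2$.

\emph{Admissibility.} Each graph below contains all edges between $\cH$ and a set $\cU_0$ of at least $p/2$ ordinary nodes. The co-hubs thus have degree at least $n/3$. Either every node of $\cU\setminus\cU_0$ has a neighbor in $\cH$, or there is only one such node and it has a neighbor in $\cU_0$. Shift any $\mb x$ so that $\sum_{a\in\cH}x_a=0$. The edges between $\cH$ and $\cU_0$ contribute
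\begin{equation}\label{eq:bip}
h\|\mb x_{\cU_0}\|_2^2+|\cU_0|\,\|\mb x_{\cH}\|_2^2
\end{equation}
to $\mb x^\top\mb L\mb x$. For each remaining node $v$ and its designated neighbor $v'$, use $x_v^2\le2(x_v-x_{v'})^2+2x_{v'}^2$. Summing gives $\|\mb x\|_2^2\le3\mb x^\top\mb L\mb x$, so $\lambda_2(\mb L)\ge1/3$. When $\mb w\ge\one$, (A3) follows from $\mb G\one\le\mb G\mb w=\one$. The one other case is checked below.

\emph{Part 1.} Let $\Prob_0$ be the law of the data when every view is the complete bipartite graph between $\cH$ and $\cU$. For $u\in\cU$, fix $h+1$ disjoint pools in $\cU\setminus\{u\}$, each of size $q=\lfloor(p-1)/(h+1)\rfloor$. Delete all edges between $u$ and $\cH$. Independently in each view, join $u$ to one uniformly random node of each pool, and call these partners $j_1,\dots,j_{h+1}$. Let $\Prob_u$ be the resulting mixture law. Every component of $\Prob_u$ has $\mb w=h(\one-\mb e_u)$, so recovering $\mb w$ identifies $u$.

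The view-specific degrees are at most $h+1\le\Delta$. The solution of $\mb\Theta\mb t=\one$ equals $2/h$ at $u$, $(h+2)/(h(h+1))$ at its partners, and $1/h$ elsewhere. Hence (A3) holds.

Let $\bar x$ be the average of $\mb x$ over $\cH$. On $\one^\perp$, use the linear coordinates
\[
\xi_v=\sqrt h\,(x_v-\bar x)\quad(v\in\cU),\qquad\bs\zeta=\mb x_{\cH}-\bar x\one ,
\]
where $\bs\zeta$ ranges over a space of dimension $h-1$. By \eqref{eq:bip}, under $\Prob_0$ we have $\mb x^\top\mb L\mb x=\|\bs\xi\|_2^2+p\|\bs\zeta\|_2^2$. Put $\theta=1/(h+1)$. For the modified graph, completing the square gives
\begin{align*}
\mb x^\top\mb L\mb x&=\sum_{v\ne u}\xi_v^2+\frac1h\sum_{i=1}^{h+1}(\xi_u-\xi_{j_i})^2+(p-1)\|\bs\zeta\|_2^2\\
&=\xi_u^2+\sum_{i=1}^{h+1}\frac{(\xi_{j_i}-\theta\xi_u)^2}{1-\theta}+\sum_{v\notin\{u,j_1,\dots,j_{h+1}\}}\xi_v^2+(p-1)\|\bs\zeta\|_2^2 .
\end{align*}
Thus $\xi_u$ remains standard normal. Given $\xi_u$, its partners are independent with law $\mathcal N(\theta\xi_u,1-\theta)$, and the other $\xi_v$ are unchanged. The vector $\bs\zeta$ is independent of $\bs\xi$ and of the partners, and contributes at most $C/n^2$ per signal to the divergence.

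Condition on the values $\xi_{u,1},\dots,\xi_{u,d}$ in one view. The pools are independent under both laws. The likelihood ratio of a pool is $q^{-1}\sum_jW_j$, where $W_j$ is the likelihood ratio for $j$ being the partner. Under $\Prob_0$, the $W_j$ are conditionally independent with mean one. A Gaussian integral gives their conditional second moment as
\[
\prod_{s=1}^d(1-\theta^2)^{-1/2}\exp\Big(\frac{\theta^2\xi_{u,s}^2}{1+\theta}\Big).
\]
Its expectation is $(1-3\theta^2+2\theta^3)^{-d/2}$, which is at most $2^{d/2}$ because $\theta\le1/2$. The expected conditional $\chi^2$ divergence of a pool is therefore at most $(2^{d/2}-1)/q$. The chain rule and $\KL\le\chi^2$ give
\[
\KL(\Prob_u\|\Prob_0)\le K\Big(\frac{(h+1)(2^{d/2}-1)}q+\frac{Cd}{n^2}\Big)\le\frac{CK(2^{d/2}-1)}n .
\]
Fano's inequality with $J=p$ proves part 1.

\emph{Part 2.} Use no view-specific edges, and fix distinct $a,a'\in\cH$. In the reference graph, $\lfloor p/2\rfloor$ ordinary nodes are adjacent only to $a$, and the others are adjacent to all co-hubs. For a node $u$ of the first kind, replace the edge $ua$ by $ua'$. This preserves $\mb w$ and changes the Laplacian by $\mb V+\mb V^\top$, where
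\[
\mb V=\big(\mb e_u-\tfrac12(\mb e_a+\mb e_{a'})\big)(\mb e_a-\mb e_{a'})^\top,\qquad\|\mb V\|_F^2=3 .
\]
By Proposition \ref{pr:V}, each alternative has divergence at most $CKd/n$ from the reference. Fano's inequality with $J=\lfloor p/2\rfloor$ proves part 2.

\emph{Part 3.} Compare the complete bipartite graph with the graph obtained by adding the edge $aa'$. In \eqref{eq:kl}, the only nonzero eigenvalue is $\Var(x_a-x_{a'})\le C/n$. The total divergence is at most $CKd/n^2\le1/8$ for small $c$. By Pinsker's inequality, every test has average error at least $3/8$.
\end{proof}

\subsection{Locating the Co-Hubs from Three Signals}\label{app:three}
\begin{proof}[Proof of Proposition \ref{pr:three}]
Put $t=n^{-5/6}$. By Lemma \ref{lem:basic} and Markov's inequality, all co-hubs have energy at most $Nt$, except with probability $Cn^{-1/6}$. For $N\ge3$ and large $n$, an ordinary node has energy at most $Nt$ with probability at most
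\[
\Prob(\chi_N^2\le2MNt)\le(2eMt)^{N/2}\le Cn^{-5/4}.
\]
A union bound proves the first claim.

For a star with center $a$, we have $\mb x^\top\mb L\mb x=\|\mb x\|_2^2+nx_a^2$ on $\one^\perp$. The optimal rule therefore selects the node of least energy. Let $\mb X_v\in\mathbb R^2$ contain the two observations at $v$, and let $J$ count the leaves $u$ with $\|\mb X_u\|_2<\|\mb X_a\|_2$. A star signal is obtained by putting zero at the center and independent standard normals at the leaves, and then subtracting the mean. Hence, for any fixed number $j$ of distinct leaves, the Gaussian vector $(\sqrt n\,\mb X_a,\mb X_{u_1},\dots,\mb X_{u_j})$ has covariance tending to the identity. Rescaling the leaf variables by $\sqrt n$ in its density and applying dominated convergence gives
\[
\E[J(J-1)\cdots(J-j+1)]\longrightarrow\E(\chi_2^2/2)^j=j!\,.
\]
These are the factorial moments of the law with masses $2^{-i-1}$, $i\ge0$, which is determined by its moments. Thus $\Prob(J=0)\to1/2$.
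\end{proof}

\end{document}
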